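# Reserve and Refund: Nonnegative Unbiased Estimation at the Cramér–Rao Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We introduce *reserve-and-refund estimators* (RREs). They turn samples with mean $m$ into an estimate of $f(m)$ that is exactly unbiased and never negative, as pseudo-marginal inference requires. We use them to determine the price of this sign constraint.

For a differentiable functional on a nonparametric model, the asymptotic price is either nothing or infinite: any nonnegative unbiased estimator with finite variance and finite expected cost can be upgraded to attain the Cramér–Rao bound. For smooth positive functions of a mean, under a known bound $\mathbb E\Psi(\|X\|)\le1$, the dividing line is $\int^\infty\Psi^{-1/2}<\infty$. Thus a known moment of order $2+\epsilon$ suffices, while a known second moment does not. The smoothness needed is a Dini-continuous gradient, and no weaker modulus suffices. For nonnegative samples and functions with a Hölder derivative, no tail bound is needed: if a nonnegative unbiased estimator exists at all, the Cramér–Rao bound is attained at every law with finite variance.

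## 1 Introduction & related work

Markov chain Monte Carlo remains exact when an intractable likelihood is replaced by a random estimate, provided that the estimate is unbiased and nonnegative [1]. This fact underlies exact inference for latent-variable models, diffusions [3] and large datasets [2]. Often one can only sample a variable $X$ with mean $m$, while the algorithm needs $f(m)$. A minibatch, for example, estimates the logarithm of the likelihood.

Randomized telescoping removes the bias of a plug-in estimate, with finite variance and finite expected cost [4, 18, 20]. Its output can be negative, which is known as the sign problem [17]. Jacob and Thiery [11] studied when negative values can be avoided. They showed that this is impossible for unrestricted real samples unless $f$ is constant. For nonnegative samples they gave estimators for power series with nonnegative coefficients, and conjectured that no other function has one.

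For bounded samples one can use Bernoulli factories [12, 19], which have finite expected cost when $f\in C^\rho$ with $\rho>2$ [9]. Koskela et al. [13] construct nonnegative estimators from coin tosses whose sample size is drawn in advance. They leave open whether $\rho>2$ suffices for these to have finite variance. Existence and finite variance have also been characterized in the different model of coordinated sampling [7].

An estimator is of little use if its variance or its expected cost is infinite. This leads to the following questions.

*When can the sign problem be removed with finite variance and finite expected cost? How much efficiency must then be given up?*

We show that asymptotically none has to be given up. A black-box transformation takes any nonnegative unbiased estimator with finite variance and cost to the Cramér–Rao bound (Theorem 3.1). We construct such estimators for functions of a mean (Theorems 3.2–3.4). An integral test shows that our tail condition and the Dini condition cannot be weakened (Theorems 4.1 & 4.2). In particular, we identify exactly which moment bounds on the lower tail of a noisy log-likelihood permit efficient nonnegative likelihood estimation (Theorem 4.3).

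| Known about the samples | Function | Outcome |
|---|---|---|
| Bounded | Positive, Dini gradient | Efficient; fails for every non-Dini modulus |
| $\mathbb E\Psi(\lVert X\rVert)\le1$ | Positive, Dini gradient | Efficient if $\int^\infty\Psi^{-1/2}<\infty$; otherwise infinite variance or cost where $\nabla f(m)\neq0$ |
| $X\ge0$ | Hölder derivative | Efficient at all laws with finite variance, as soon as any estimator exists |

## 2 Prerequisites

### 2.1 The definition of nonnegative unbiased estimators

Let $\mathcal P$ be a family of probability laws and let $F:\mathcal P\to[0,\infty)$. An estimator $(T,N)$ reads i.i.d. samples $X_1,X_2,\dots$ from an unknown $\pi\in\mathcal P$ and may use independent randomness. It stops at an almost surely finite stopping time $N$ and outputs $T$.

It is a *nonnegative unbiased estimator* (NUE) of $F$ if $T\ge0$ and $\mathbb E_\pi T=F(\pi)$ for **every** $\pi\in\mathcal P$. It is *affordable at $\pi$* if $\mathbb E_\pi T^2<\infty$ and its *cost* $\mathbb E_\pi N$ is finite.

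We call $\pi$ *regular* if the following holds for every bounded $g$ with $\mathbb E_\pi g=0$: the laws $\pi_\theta=(1+\theta g)\pi$ belong to $\mathcal P$ for small $|\theta|$, and $\dot F(g)=\frac{d}{d\theta}F(\pi_\theta)|_{\theta=0}$ exists. The Cramér–Rao bound at a regular law is
$$V^*(\pi)=\sup\{\dot F(g)^2:\ \mathbb E_\pi g^2\le1\}.$$
A sequence $(T_n,N_n)$ is *efficient at $\pi$* if $\mathbb E_\pi N_n/n\to1$ and $n\operatorname{Var}_\pi T_n\to V^*(\pi)<\infty$.

Our main example is $F(\pi)=f(m)$ with $m=\mathbb E_\pi X\in\mathbb R^d$. Then $V^*(\pi)=\operatorname{Var}_\pi(\nabla f(m)^\top X)$, the asymptotic variance of the biased plug-in estimate. We consider two families of laws with finite mean.

- $\mathcal P_\Psi$ consists of the laws on $\mathbb R^d$ with $\mathbb E\Psi(\|X\|)\le1$, where $\Psi$ is an increasing bijection of $[0,\infty)$. A law is *inner* if the inequality is strict. Inner laws are regular when $f$ is differentiable.
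- $\mathcal P_+$ consists of the laws on $[0,\infty)$. All of them are regular when $f$ is differentiable on $(0,\infty)$.

We say that $f$ has a *Dini gradient* if, on every ball, the modulus of continuity $\omega$ of $\nabla f$ satisfies $\int_0^1\omega(r)\,dr/r<\infty$. This includes $C^\rho$ for every $\rho>1$. We write $x^\pm=\max(\pm x,0)$ and $x\wedge y=\min(x,y)$.

### 2.2 Existing debiasing methods

*Random series.* A sum can be estimated by drawing its index at random. For example, the Poisson estimator $e\prod_{i\le K}X_i$ with $K\sim\mathrm{Poisson}(1)$ has mean $e^m$ and second moment $\exp(1+\mathbb EX^2)$ [3]. This device preserves nonnegativity of the terms, a property exploited for power series in [11] and for kernel features in [15]. We use it in Lemma 3.2.

*Antithetic increments* [4]. Let $\bar X',\bar X''$ be the means of two independent batches of $2^j$ samples, and put
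$$\Delta=\bar X'-\bar X'',\qquad D_j=f\Big(\frac{\bar X'+\bar X''}2\Big)-\frac{f(\bar X')+f(\bar X'')}2. \tag{1}$$
Then $\mathbb ED_j$ is the change in the mean of the plug-in estimate when the batch size doubles. If $\nabla f$ has modulus $\omega$, Taylor's formula at the midpoint gives
$$|D_j|\le\int_0^{\|\Delta\|/2}\omega(s)\,ds. \tag{2}$$

*Linear Bernoulli factories.* Huber [10] proves the following. Given $C>1$ and $\epsilon\in(0,1)$, one can turn a coin of unknown bias $p\le(1-\epsilon)/C$ into a coin of bias exactly $Cp$, using at most $9.5\,C/\epsilon$ tosses in expectation.

## 3 Reserve-and-Refund Estimators

We first reduce efficiency to affordability, and then construct affordable estimators. Proofs are deferred to the Appendix.

### 3.1 From affordable to efficient

Given an estimator $(T,N)$ and $n\ge2$, draw a pool of $n$ samples and let $k=\lfloor n^{1/4}\rfloor$. A *run* executes the estimator with fresh randomness. Its first $k$ inputs are distinct members of the pool, chosen uniformly and in random order. Any further inputs are fresh samples.

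A *short run* returns $T\mathbf 1\{N\le k\}$, so it never needs a fresh sample. A *long run* returns $T\mathbf 1\{N>k\}$. The *recycled estimator* $T_n$ is the average of $\lceil n\log n\rceil$ short runs plus the average of $n$ long runs.

**Theorem 3.1 (Nothing or infinite).** *Let $(T,N)$ be a NUE of an arbitrary functional $F$. Then every $T_n$ is a NUE of $F$. At each regular $\pi$ where $T$ is affordable,*
$$\operatorname{Var}_\pi(T)\,\mathbb E_\pi N\ge V^*(\pi),$$
*and the sequence $T_n$ is efficient.*

**Note:** The inequality is the sequential Cramér–Rao bound of Wolfowitz [21]. Here nonnegativity replaces the usual assumption that one may differentiate under the expectation. The construction is an incomplete U-statistic [5, 8], and samples are reused for signed Taylor-series estimators in [6]. The transformation needs no knowledge of $F$ or $\pi$.

### 3.2 Samples with a known tail bound

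The increments (1) have both signs. An RRE withholds a fixed *reserve* from the plug-in estimate, large enough to cover their negative parts in expectation. It then *refunds* the unused part of the reserve through nonnegative estimators. Withholding a margin from a plug-in estimate goes back to Nacu and Peres [19]. Our main tool is a refund that works for unbounded variables.

**Lemma 3.1 (Refund).** *Let $W\ge0$ satisfy $\mathbb P_\pi(W>t)\le H(t)$ for all $t>0$ and $\pi\in\mathcal P$. Here $H\le1$ is known and nonincreasing, and $J=\int_0^\infty\sqrt H<\infty$. Put $a=2\int_0^\infty H\le2J$. Then $a-\mathbb E_\pi W$ has a NUE with second moment at most $4J^2$ that uses at most $10$ independent copies of $W$ in expectation.*

The pieces are assembled by the standard single-term randomization [20].

**Lemma 3.2 (Mixing).** *Let $(T_i,N_i)$ be countably many NUEs of functionals whose sum is $F$. Let $s_i>0$ and $c_i\ge1$ be constants with $\sum_is_i\sqrt{c_i}<\infty$. Then $F$ has a NUE whose second moment and cost are $O(M)$ at every $\pi$ for which $\mathbb E_\pi T_i^2\le Ms_i^2$ and $\mathbb E_\pi N_i\le Mc_i$ for all $i$.*

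**Theorem 3.2 (Known tails).** *Suppose that*
$$\int_1^\infty\Psi(t)^{-1/2}\,dt<\infty, \tag{3}$$
*and that $f:\mathbb R^d\to(0,\infty)$ has a Dini gradient. Then $f(m)$ has a NUE on $\mathcal P_\Psi$ whose second moment and cost are bounded uniformly over $\mathcal P_\Psi$. Its recycled versions are efficient at every inner law.*

For bounded samples, no Bernoulli factory is needed.

**Theorem 3.3 (Bounded samples).** *Let the samples lie in a known bounded set, and let $f$ be as in Theorem 3.2. Then $f(m)$ has a NUE with uniformly bounded second moment and cost, whose sample size is drawn before any sample is seen.*

For coins, this gives estimators with the properties sought in [13] for every $\rho>1$. They differ from the estimators analyzed there.

### 3.3 Nonnegative samples with no tail bound

On $\mathcal P_+$ the samples have no known tail bound, so the reserve cannot be sized as in Theorem 3.2. We instead cover each increment by a sum of terms $1-\cos(t\Delta)$. The corresponding refund $\mathbb E\cos(t\Delta)$ can be estimated, without negative values, from far fewer samples than $\Delta$ itself uses.

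**Theorem 3.4 (Half-line).** *Let $f:[0,\infty)\to[0,\infty)$ be not identically zero. Suppose that, for some $\alpha\in(0,1)$, its derivative is $\alpha$-Hölder on every compact subset of $(0,\infty)$. The following are equivalent.*

1. *$f(m)$ has a NUE on $\mathcal P_+$.*
2. *$f$ is nondecreasing, and $f(x)\ge cx^\kappa$ on $[0,1]$ for some $c>0$ and integer $\kappa\ge0$.*
3. *$f(m)$ has a sequence of NUEs on $\mathcal P_+$ that is efficient at every law with finite variance.*

**Note:** By Theorem 3.1, finite variance of the samples is necessary wherever $f'(m)\ne0$. The theorem covers tempered likelihoods $m^\beta$, as well as $\log(1+m)$ and sigmoids. It therefore contradicts the conjecture of [11]. Counterexamples alone are easy to find, since (1) is nonnegative for concave $f$. The substance of the theorem is statement 3.

## 4 Additional theoretical results & likelihood estimation

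Our lower bounds come from one inequality, which quantifies and extends the contamination argument of [11]. Say that $\pi_1,\pi_2\in\mathcal P$ *straddle* $\pi$ at radius $r\in(0,1)$ if there are functions $\ell_1,\ell_2\ge0$ with $\pi_i\ge\ell_i\pi$ as measures and $\sqrt{\ell_1\ell_2}\ge1-r^2$. Taking the infimum over such pairs, define
$$\Gamma_\pi(r)=F(\pi)-\inf\tfrac12\big(F(\pi_1)+F(\pi_2)\big).$$
This function is nonnegative and nondecreasing.

**Theorem 4.1 (Integral test).** *Every NUE of $F$ satisfies, at every $\pi\in\mathcal P$,*
$$\int_0^1\frac{\Gamma_\pi(r)}{r^2}\,dr\le2\,\mathbb E_\pi\big[T\sqrt N\big].$$
*In particular, the integral is finite wherever some NUE is affordable.*

**Theorem 4.2 (Sharpness).**

*(a) Suppose that (3) fails. Then no NUE of $f(m)$ on $\mathcal P_\Psi$ is affordable at any inner law for which $f$ is differentiable at $m$ and $\nabla f(m)\ne0$.*

*(b) Let $\omega$ be continuous, concave and nondecreasing, with $\omega(0)=0$ and $\int_0^1\omega(r)\,dr/r=\infty$. There is an $f:[0,1]\to[1,\infty)$, whose derivative has modulus at most $\omega$, such that no NUE of $f(p)$ from coins of unknown bias $p$ is affordable at $p=1/2$.*

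Finally, we take $X$ to be a noisy log-likelihood.

**Theorem 4.3 (Likelihoods).**

*(a) Consider the laws on $\mathbb R$ with finite mean and $\mathbb E\Psi(X^-)\le1$. If (3) holds, $e^m$ has NUEs that are efficient at every law with finite variance and $\mathbb E\Psi(X^-)<1$. If (3) fails, no NUE is affordable at any of these laws.*

*(b) Let $p>2$, $s\ge1$ and $0<v\le1$. On the family $\{\mathbb E|X|^p\le s^p\}$, the least worst-case cost of a NUE of $e^m$ with variance at most $ve^{2m}$ is $\Theta_p(s^2/v)$.*

At $p=2$ the signed Poisson estimator is affordable throughout this family. By Theorem 4.2(a), no nonnegative estimator is affordable at any inner law, even a Gaussian one. The obstruction is therefore due to the sign constraint alone.

## 5 Limitations of this work & broader impact

Our efficiency statements are asymptotic and hold law by law. The constants can be large, and we report no experiments. The Dini condition is sharp for classes defined by a modulus, and we do not claim that it is necessary for each individual function. On the half-line we assume a Hölder derivative and do not know whether Dini continuity is enough. Theorem 3.2 relies on the assumed tail bound, and its estimator can be biased if that bound is wrong. Applications that report exact inference should therefore justify the bound.

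## 6 Conclusion

We determined the price of nonnegativity in unbiased estimation. At regular laws it vanishes asymptotically whenever it is finite. For functions of a mean with a known tail bound, finiteness is governed by two integrals, one for the tail and one for the gradient. For smooth functions of a nonnegative mean, existence already implies efficiency.

## 7 Appendix

We repeatedly use the following fact. If $\pi,\pi'\in\mathcal P$ and $\pi'\ge\ell\pi$ with $\ell\ge0$, then every NUE satisfies
$$F(\pi')=\sum_k\mathbb E_{\pi'}\big[T\mathbf 1\{N=k\}\big]\ge\mathbb E_\pi\Big[T\prod_{i\le N}\ell(X_i)\Big]. \tag{4}$$
Indeed, $T\mathbf 1\{N=k\}$ is a nonnegative function of the first $k$ samples and the auxiliary randomness.

### 7.1 Proof of Theorem 3.1

The inputs of each run are marginally i.i.d. with law $\pi$. Hence $T_n\ge0$ and $\mathbb ET_n=\mathbb E[T\mathbf 1\{N\le k\}]+\mathbb E[T\mathbf 1\{N>k\}]=F(\pi)$ for every $\pi\in\mathcal P$. Now fix a regular $\pi$ at which $T$ is affordable.

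**The lower bound.** For a mean-zero $g\in L^2(\pi)$, let $S_l=\sum_{i\le l}g(X_i)$. Wald's identities give
$$\mathbb ES_N=0,\qquad \mathbb ES_N^2=\|g\|^2\,\mathbb EN,\qquad \mathbb E(S_N-S_{N\wedge k})^2=\|g\|^2\,\mathbb E(N-k)^+. \tag{5}$$
By Cauchy–Schwarz and the Riesz representation theorem, $\mathbb E[TS_N]=\langle\psi,g\rangle$ for a mean-zero $\psi$ with $\|\psi\|^2\le\operatorname{Var}(T)\,\mathbb EN$. We show that $\|\psi\|^2=V^*(\pi)$.

Let $|g|\le1$ and $0<|\theta|\le1/2$, and put $\Lambda=\prod_{i\le N}(1+\theta g(X_i))$. We have both $\Lambda\ge1+\log\Lambda\ge1+\theta S_N-\theta^2N$ and $\Lambda\ge0$. Therefore
$$\Lambda\ge1+\theta S_N-e_\theta,\qquad e_\theta=\min\big(\theta^2N,\ 1+|\theta S_N|\big).$$
The ratio $e_\theta/|\theta|$ tends to zero pointwise as $\theta\to0$, and it is at most $\sqrt N+|S_N|$. Since $T(\sqrt N+|S_N|)$ is integrable, (4) and dominated convergence give
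$$F(\pi_\theta)\ge F(\pi)+\theta\langle\psi,g\rangle-o(|\theta|).$$
Using both signs of $\theta$, we get $\dot F(g)=\langle\psi,g\rangle$. Bounded mean-zero functions are dense among mean-zero functions in $L^2(\pi)$, so $V^*(\pi)=\|\psi\|^2$.

**Efficiency.** The cost of $T_n$ is $n+n\,\mathbb E(N-k)^+=n+o(n)$. The runs are independent given the pool, so
$$\mathbb E\operatorname{Var}(T_n\mid\text{pool})\le\frac{\mathbb ET^2}{n\log n}+\frac{\mathbb E[T^2\mathbf 1\{N>k\}]}{n}=o(1/n).$$
The conditional mean $\mathbb E[T_n\mid\text{pool}]$ is the U-statistic whose kernel $h$ is the symmetrization of $\mathbb E[T\mid X_1,\dots,X_k]$. Let $\zeta_l$ be the variance of the order-$l$ component in the Hoeffding decomposition of $h$ [8]. Then
$$\operatorname{Var}\mathbb E[T_n\mid\text{pool}]=\sum_{l=1}^k\binom kl^2\binom nl^{-1}\zeta_l,\qquad \sum_{l=1}^k\binom kl\zeta_l=\operatorname{Var}h\le\mathbb ET^2.$$
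Since $\binom kl/\binom nl\le(k/n)^l$, the terms with $l\ge2$ total at most $(k/n)^2\,\mathbb ET^2=o(1/n)$.

The term $l=1$ equals $\|\psi_k\|^2/n$, where $\psi_k(x)=\sum_{i\le k}(\mathbb E[T\mid X_i=x]-\mathbb ET)$. The variable $T\mathbf 1\{N<i\}$ is independent of $X_i$. Hence $\langle\psi_k,g\rangle=\mathbb E[TS_k]=\mathbb E[TS_{N\wedge k}]$ for every mean-zero $g$. By (5),
$$\|\psi_k-\psi\|^2\le\mathbb ET^2\cdot\mathbb E(N-k)^+\to0.$$
Thus $n\operatorname{Var}T_n\to\|\psi\|^2$. ∎

### 7.2 Proofs of Lemmas 3.1 and 3.2

*Lemma 3.1.* The case $J=0$ is trivial. Otherwise draw $t>0$ from the sub-probability density $H(t)^{3/2}/J$, and output $0$ with the remaining probability.

Given $t$, the coin $\mathbf 1\{W>t\}$ has bias $p_t\le H(t)$. Produce a coin $Z$ of bias $p_t/(2H(t))$. If $2H(t)\ge1$, one toss and independent thinning suffice. Otherwise use Huber's factory with $\epsilon=1/2$. In both cases the expected number of tosses is at most $10/H(t)$.

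Output $2JH(t)^{-1/2}(1-Z)\ge0$. The mean is $\int(2H(t)-p_t)\,dt=a-\mathbb EW$. The second moment is at most $4J\int\sqrt H=4J^2$. The expected number of copies of $W$ is at most $(10/J)\int\sqrt H=10$. ∎

*Lemma 3.2.* Let $A=\sum_is_i/\sqrt{c_i}$ and $B=\sum_is_i\sqrt{c_i}$, so that $A\le B<\infty$. Draw $i$ with probability $q_i=s_i/(A\sqrt{c_i})$ and output $T_i/q_i$. The mean is $F$, the second moment is at most $MAB$, and the cost is at most $MB/A$. ∎

### 7.3 Proof of Theorem 3.2

For any nonincreasing $H\ge0$ we have $t\sqrt{H(t)}\le\int_0^t\sqrt H$, and hence
$$\int_0^\infty2tH(t)\,dt\le\Big(\int_0^\infty\sqrt H\Big)^2. \tag{6}$$
Put $G=\min(1,1/\Psi)$ and $I=\int_0^\infty\sqrt G$, which is finite by (3). Markov's inequality gives $\mathbb P(\|X\|>t)\le G(t)$. By (6), $\mathbb E\|X\|^2\le I^2$, and so $\|m\|\le I$.

Using a smooth cutoff, keep $f$ unchanged on the ball of radius $I$ and make it equal to $1$ outside a larger ball. We may thus assume $0<c\le f\le c'$. The function
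$$\omega(s)=s+\sup_{\|x-y\|\le s}\|\nabla f(x)-\nabla f(y)\|$$
is then increasing and subadditive, and $\int_0^1\omega(s)\,ds/s<\infty$. Let $w=\max(1,2c')\,\omega$ and $\phi(x)=\int_0^{x\wedge1}w$. By (2) and the bound $|D_j|\le c'\le\phi(1)$, we have $|D_j|\le\phi(\|\Delta\|)$.

**A tail bound for the increments.** Let $n=2^j$. Then $S=n\Delta$ is a sum of $n$ independent symmetric vectors $\xi_i$, with $\mathbb E\|\xi_i\|^2\le2I^2$ and $\mathbb P(\|\xi_i\|>t)\le2G(t/2)$. For such sums the Hoffmann-Jørgensen inequality [14, Proposition 6.7] states that
$$\mathbb P(\|S\|>3t)\le4\,\mathbb P(\|S\|>t)^2+\mathbb P\big(\max_i\|\xi_i\|>t\big).$$
Taking $t=nx/3$ and applying Chebyshev's inequality, we get
$$\mathbb P(\|\Delta\|>x)\le Q_j(x):=\min\Big\{1,\ \Big(\frac{36I^2}{nx^2}\Big)^2+2nG(nx/6)\Big\}.$$
Define $H_j(\phi(x))=Q_j(x)$ for $0<x<1$, and $H_j=0$ on $[\phi(1),\infty)$. Then $H_j$ bounds the tail of $|D_j|$ for every $\pi\in\mathcal P_\Psi$, and
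$$J_j:=\int_0^\infty\sqrt{H_j}=\int_0^1\sqrt{Q_j(x)}\,w(x)\,dx.$$

For fixed $x$,
$$\sum_{j\ge0}2^{j/2}\sqrt{Q_j(x)}\le\sum_{j\ge0}\min\Big(2^{j/2},\frac{36I^2}{2^{j/2}x^2}\Big)+\sqrt2\sum_{j\ge0}2^j\sqrt{G(2^jx/6)}.$$
The first sum consists of two geometric series with ratio $2^{-1/2}$ and largest term at most $6I/x$. It is therefore at most $41I/x$. Since $G$ is nonincreasing, the second sum is at most $2\int_0^\infty\sqrt{G(sx/6)}\,ds=12I/x$. Consequently
$$\sum_j2^{j/2}J_j\le58\,I\int_0^1\frac{w(x)}x\,dx<\infty. \tag{7}$$

**The estimator.** Apply Lemma 3.1 to $W=D_j^-$. This gives a reserve $a_j\le2J_j$ and a NUE $R_j$ of $a_j-\mathbb ED_j^-$. Then $D_j^++R_j$ is a NUE of $\mathbb ED_j+a_j$. By (6), $\mathbb ED_j^2\le J_j^2$, so its second moment is at most $9J_j^2$. Its cost is at most $22\cdot2^j$.

Choose $j_0$ with $\sum_{j\ge j_0}a_j\le c$, and let $\bar X$ be the mean of $2^{j_0}$ samples. Since $f$ is bounded and continuous, the law of large numbers gives
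$$f(m)=\mathbb E\Big[f(\bar X)-\sum_{j\ge j_0}a_j\Big]+\sum_{j\ge j_0}(\mathbb ED_j+a_j). \tag{8}$$
The first bracket is nonnegative and bounded. By (7), Lemma 3.2 applies to the remaining terms with $s_j=J_j$, $c_j=2^j$ and $M=22$. Efficiency follows from Theorem 3.1. ∎

### 7.4 Proof of Theorem 3.3

Rescale so that the sample space has diameter at most $1$. Modify $f$ outside a ball containing it, and define $\omega$ as in Section 7.3. Let $n=2^j$, $r=n^{-1/2}$ and $s_j=r\omega(r)$.

Subadditivity gives $\omega(s)\le\omega(r)(1+s/r)$, so (2) yields $|D_j|\le s_j(1+n\|\Delta\|^2)$. Let $\xi_1$ be the difference between the first samples of the two batches. Then
$$T_j=D_j+s_j(1+n\|\Delta\|^2)+s_j(1-\|\xi_1\|^2)\ge0.$$
Since $n\,\mathbb E\|\Delta\|^2=\mathbb E\|\xi_1\|^2$, its mean is $\mathbb ED_j+2s_j$. Since $\mathbb E(n\|\Delta\|^2)^2\le3$, its second moment is $O(s_j^2)$.

The Dini condition gives $\sum_js_j2^{j/2}=\sum_j\omega(2^{-j/2})<\infty$. Now use (8) with $a_j=2s_j$, and apply Lemma 3.2. The sample size depends only on the index drawn in that lemma. ∎

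### 7.5 Proof of Theorem 3.4

Statement 3 trivially implies statement 1.

Assume statement 1. Then $f$ is nondecreasing by [11, Lemma 3.1]. Choose $z\ge1$ with $f(z)>0$, and choose $\kappa$ with $\mathbb E_{\delta_z}[T\mathbf 1\{N=\kappa\}]>0$. For $x\in[0,1]$, the law on $\{0,z\}$ with mean $x$ dominates $(x/z)\delta_z$. So (4) gives $f(x)\ge cx^\kappa$, which is statement 2.

Now assume statement 2. By Theorem 3.1, it suffices to construct one NUE that is affordable whenever $\mathbb EX^2<\infty$.

**Step 1: a target bounded below.** If $f(0)>0$, take $\kappa=0$ and $c=f(0)$. Otherwise $\kappa\ge1$. Let $p=\mathbb E(X\wedge1)$ and $g(y,q)=f(y)/(cq^\kappa)$. Define $\Phi(\pi)=g(m,p)$ for $\pi\ne\delta_0$, and $\Phi(\delta_0)=1$. Then $f(m)=cp^\kappa\Phi(\pi)$ for all $\pi$, with $0^0=1$.

The factor $cp^\kappa$ has the bounded NUE $c\prod_{i\le\kappa}(X_i\wedge1)$. We can multiply independent estimators, so it suffices to estimate $\Phi$.

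**Step 2: bounded approximations.** Let $\mathcal D=\{(y,q):0\le q\le y\wedge1\}$, a convex set. Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. For integers $R\ge2$, define on $\mathcal D$
$$\sigma_R(y)=\int_0^y\big(1-\chi(s-R+2)\big)\,ds,\qquad g^R(y,q)=1+\chi(Rq)\big(g(\sigma_R(y),q)-1\big),$$
with $g^R=1$ when $q\le1/R$. Since $\sigma_R(y)\ge y\wedge1\ge q$, we have $g(\sigma_R(y),q)\ge1$. It follows that:

- $g^R\ge1$, and $g^R$ is nondecreasing in $y$ and in $R$;
- $g^R$ does not depend on $y$ when $y\ge R$;
- $g^R=g$ when $y\le R-1$ and $q\ge2/R$;
- $g^R$ is bounded, and its gradient is bounded and $\alpha$-Hölder on $\mathcal D$.

The last property holds because $f$ is evaluated only on $[1/R,R]$. Choose $R_j\uparrow\infty$ so slowly that the following holds for all $j\ge j_1$, for some $j_1\ge8$: $R_j\le j$, and for $g_j=g^{R_j}$ the supremum, the gradient norm and the Hölder constant of the gradient are all at most $j$.

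At level $j$ put $n=2^j$ and $u=u_j=n^{1/2+\alpha/16}$. Note that $u^2\ge n$ and $n/u\ge n^{7/16}$. Let $\bar Z_{k,l}\in\mathcal D$ be the mean of $2^k$ independent copies of $(X\wedge u_l,X\wedge1)$. For $n$ i.i.d. variables in $[0,u]$ with mean $\mu$, Bernstein's inequality [16] gives
$$\mathbb P(|\bar Y-\mu|\ge x)\le2\exp\Big(-\frac{nx^2}{2u(\mu+x)}\Big). \tag{9}$$

Fix $\pi\ne\delta_0$ and consider the compact convex set $\mathcal D_0=\{(y,q)\in\mathcal D:y\le m+2,\ q\ge p/2\}$. For large $j$ we have $g_j=g$ on $\mathcal D_0$. By (9), $\bar Z_{j,j}\to(m,p)$ in probability, and
$$\mathbb P(\bar Z_{j,j}\notin\mathcal D_0)\ \text{ decays faster than any power of }2^{-j}. \tag{10}$$
This remains true, uniformly, when one sample is fixed at an arbitrary value. That sample moves the two coordinates by at most $u/n$ and $1/n$.

Consequently $P_j:=\mathbb Eg_j(\bar Z_{j,j})\to\Phi(\pi)$. The same limit is trivial for $\pi=\delta_0$. Write $P_{j+1}-P_j=A_j+B_j+\mathbb ED_j$, where
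$$A_j=\mathbb E(g_{j+1}-g_j)(\bar Z_{j+1,j+1}),\qquad B_j=\mathbb Eg_j(\bar Z_{j+1,j+1})-\mathbb Eg_j(\bar Z_{j+1,j}),$$
and $D_j$ is the increment (1) for $g_j$ and the samples $(X\wedge u_j,X\wedge1)$.

The estimators below are unbiased on all of $\mathcal P_+$. In bounds on second moments and costs we assume $\mathbb EX^2<\infty$, and implied constants may depend on $\pi$.

**Step 3: the terms $A_j$.** The variable that defines $A_j$ is nonnegative and uses $2n$ samples. It vanishes if $\pi=\delta_0$. Otherwise its second moment is $O(n^{-2})$ by (10). Lemma 3.2 with $s_j=1/n$ and $c_j=n$ gives an affordable NUE of $\sum_{j\ge j_0}A_j$, for any $j_0\ge j_1$.

**Step 4: the terms $B_j$.** Let $b_j(x)=x\wedge u_{j+1}-x\wedge u_j$. Take $2n$ samples, let $\bar b$ be the mean of $b_j$ over them, and set
$$Q_j=\int_0^1\partial_yg_j\big(\bar Z_{j+1,j}+(s\bar b,0)\big)\,ds\in[0,j].$$
This is a symmetric function of the samples. Hence $B_j=\mathbb E[\bar b\,Q_j]=\mathbb E[b_j(X_1)Q_j]$.

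Draw a single sample $X_1$. For each $j\ge j_0$ with $u_j<X_1$, draw $2^{j+1}-1$ further samples and compute $Q_j$. Output $\sum_{j\ge j_0}b_j(X_1)Q_j$, in which all other terms vanish. This is a NUE of $\sum_{j\ge j_0}B_j$. It uses at most $1+4X_1^2$ samples, because $u_j^2\ge2^j$.

If $\pi=\delta_0$ the output is zero. Otherwise, when $\bar Z_{j+1,j+1}\in\mathcal D_0$, the whole segment of integration lies in $\mathcal D_0$. There $\partial_yg_j$ is bounded uniformly in $j$. By (10), $\mathbb E[Q_j^2\mid X_1]=O(1)$ uniformly in $j$ and $X_1$. Since $\sum_jb_j(X_1)\le X_1$, Minkowski's inequality bounds the second moment by $O(\mathbb EX^2)$.

**Step 5: covering $D_j$.** Write $\Delta=(\Delta_1,\Delta_2)$. Call a coordinate *active* if one of its two batch means is below $j$. The second coordinate is always active. If the first is inactive, it does not affect $D_j$, because $R_j\le j$. Thus (2) gives
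$$|D_j|\le j\min\Big(1,\ \max_{i\text{ active}}|\Delta_i|^{1+\alpha}\Big). \tag{11}$$

Let $E_j$ be the event that an active coordinate has $|\Delta_i|>n^{-1/8}$. If that coordinate has mean $\mu\le2j$, this forces a batch mean to deviate from $\mu$ by at least $n^{-1/8}/2$. If $\mu>2j$, being active forces a deviation of at least $\mu/2$. So (9) gives, for **every** $\pi\in\mathcal P_+$,
$$\mathbb P(E_j)\le\epsilon_j:=\min\big\{1,\ 8\exp(-n^{3/16}/(24j))\big\}.$$

Let $\mathcal T_j$ be the finite set of numbers $2^{-l}n/u$, $l=0,1,\dots$, that are at least $n^{1/8}/2$. Define
$$W_j=j\mathbf 1_{E_j},\qquad C_j=j(u/n)^{1+\alpha}+9j\sum_{i=1}^2\sum_{t\in\mathcal T_j}t^{-1-\alpha}\big(1-\cos(t\Delta_i)\big).$$

We claim that $D_j+C_j+W_j\ge0$. On $E_j$ this follows from (11). Off $E_j$ we have $|D_j|\le jx^{1+\alpha}$, where $x=|\Delta_i|\le n^{-1/8}$ for some $i$. If $x\le u/n$, the first term of $C_j$ suffices. Otherwise some $t\in\mathcal T_j$ satisfies $1/2<tx\le1$. Its term suffices, because $9(1-\cos\frac12)>1$ and $t^{-1}\ge x$.

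Next we bound the second moment. Summing two geometric series gives $\sum_{t\in\mathcal T_j}t^{-1-\alpha}(1-\cos tx)=O(|x|^{1+\alpha})$. Also, $n\Delta_i$ is a sum of $n$ independent copies of a symmetric variable $\xi$, with $|\xi|\le u$ and $\mathbb E\xi^2\le2\mathbb EX^2$. Therefore
$$\mathbb E\Delta_i^4=O(n^{-2}+u^2n^{-3})=O\big((u/n)^4\big).$$
By Jensen's inequality, $D_j+C_j+W_j$ has second moment $O(s_j^2)$, where $s_j=j(u/n)^{1+\alpha}$. It uses $2n$ samples, and
$$s_j\sqrt n\le j\,n^{-3\alpha/8}. \tag{12}$$

**Step 6: the refunds.** Apply Lemma 3.1 to $W_j$ with $H=\epsilon_j\mathbf 1_{(0,j)}$. This gives a NUE of $2j\epsilon_j-\mathbb EW_j$ with second moment at most $4j^2\epsilon_j$ and cost at most $20n$. Moreover,
$$\sum_jj\sqrt{\epsilon_j2^j}<\infty. \tag{13}$$

Now let $t\in\mathcal T_j$ and $\lambda=(tu/n)^2/2\le1/2$. Then $0\le1-\cos(t\xi/n)\le\lambda$. Draw $K\sim\mathrm{Binomial}(n,\lambda)$, and multiply $K$ independent copies of
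$$1-\frac{1-\cos(t\xi/n)}{\lambda}\in[0,1].$$
The product has mean $(\mathbb E\cos(t\xi/n))^n$. By the symmetry of $\xi$, this equals $\mathbb E\cos(t\Delta_i)$. Its cost is $2n\lambda=t^2u^2/n\ge1$.

Thus $9jt^{-1-\alpha}\,\mathbb E\cos(t\Delta_i)$ has a NUE with this cost that is bounded by $9jt^{-1-\alpha}$. Furthermore,
$$\sum_{t\in\mathcal T_j}jt^{-1-\alpha}\sqrt{t^2u^2/n}=O\big(j\,n^{-\alpha/8+\alpha/16}\big)=O\big(j\,n^{-\alpha/16}\big). \tag{14}$$

**Step 7: assembly.** Define the reserve
$$a_j=j(u/n)^{1+\alpha}+18j\sum_{t\in\mathcal T_j}t^{-1-\alpha}+2j\epsilon_j.$$
It does not depend on $\pi$, and it is summable in $j$. By construction,
$$\mathbb ED_j+a_j=\mathbb E[D_j+C_j+W_j]+(2j\epsilon_j-\mathbb EW_j)+\sum_{i=1}^2\sum_{t\in\mathcal T_j}9jt^{-1-\alpha}\,\mathbb E\cos(t\Delta_i).$$
By (12)–(14) and Lemma 3.2, $\sum_{j\ge j_0}(\mathbb ED_j+a_j)$ has an affordable NUE.

Choose $j_0\ge j_1$ with $\sum_{j\ge j_0}a_j\le1$. Then
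$$\Phi(\pi)=\mathbb E\Big[g_{j_0}(\bar Z_{j_0,j_0})-\sum_{j\ge j_0}a_j\Big]+\sum_{j\ge j_0}A_j+\sum_{j\ge j_0}B_j+\sum_{j\ge j_0}(\mathbb ED_j+a_j).$$
The first bracket is nonnegative and bounded. Adding the four estimators completes the proof. ∎

### 7.6 Proof of Theorem 4.1

Let $\pi_1,\pi_2$ straddle $\pi$ at radius $r$. By (4) and the inequality between arithmetic and geometric means,
$$\frac{F(\pi_1)+F(\pi_2)}2\ge\mathbb E_\pi\Big[T\prod_{i\le N}\sqrt{\ell_1(X_i)\ell_2(X_i)}\Big]\ge\mathbb E_\pi\big[T(1-r^2)^N\big].$$
Hence $\Gamma_\pi(r)\le\mathbb E_\pi[T\min(1,Nr^2)]$. Now integrate, using $\int_0^\infty\min(1,Nr^2)\,r^{-2}\,dr=2\sqrt N$. The last claim follows from Cauchy–Schwarz. ∎

### 7.7 Proof of Theorem 4.2

*(a)* Suppose that some NUE is affordable at such a law $\pi$. Put
$$\gamma=1-\mathbb E_\pi\Psi(\|X\|)>0,\qquad b=-\frac{\nabla f(m)}{\|\nabla f(m)\|},\qquad t_r=\min\big\{\Psi^{-1}(\gamma/r^2),\ 1/r\big\}.$$
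The law $\pi'=(1-r^2)\pi+r^2\delta_{t_rb}$ belongs to $\mathcal P_\Psi$, and the pair $(\pi',\pi')$ straddles $\pi$ at radius $r$.

The mean of $\pi'$ is $m+r^2(t_rb-m)$. As $r\to0$, we have $t_r\to\infty$ and $r^2t_r\to0$. Therefore
$$\Gamma_\pi(r)\ge(1-o(1))\,\|\nabla f(m)\|\,r^2t_r.$$
Theorem 4.1 and the layer-cake formula give
$$\infty>\int_0^1t_r\,dr=\int_0^\infty\min\Big\{1,\ \frac1t,\ \sqrt{\frac\gamma{\Psi(t)}}\Big\}\,dt.$$
A nonincreasing integrable function is $o(1/t)$. So the minimum equals $\sqrt{\gamma/\Psi(t)}$ for all large $t$. Then (3) holds, a contradiction.

*(b)* Let
$$f(p)=1+\omega(1)-\frac12\int_0^{|p-1/2|}\omega(s)\,ds.$$
Then $f\ge1$. Since $\omega$ is nondecreasing and subadditive, $f'$ has modulus at most $\omega$.

The coins of bias $(1\pm r)/2$ straddle the fair coin at radius $r$, because the product of their likelihood ratios is $1-r^2$. Hence
$$\Gamma_\pi(r)\ge\frac12\int_0^{r/2}\omega(s)\,ds\ge\frac r8\,\omega(r/4),$$
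and the integral in Theorem 4.1 diverges. ∎

### 7.8 Proof of Theorem 4.3

*(a)* Assume (3), and write $e^m=e^{\mathbb EX^+}e^{-\mathbb EX^-}$. The Poisson estimator applied to $X^+$ is a NUE of the first factor. It is affordable when $X$ has finite variance. Theorem 3.2, applied to $X^-$ and $f(x)=e^{-x}$, gives an affordable NUE of the second factor. Multiply independent copies of the two estimators and apply Theorem 3.1.

If (3) fails, the proof of Theorem 4.2(a) applies with $\gamma=1-\mathbb E\Psi(X^-)$ and $b=-1$.

*(b)* Let $k=\lceil s\rceil$. Then $\mathbb E|X/k|^p\le1$ and $|m/k|\le1$. Theorem 3.2 gives a NUE of $e^{m/k}$ whose cost and relative variance are at most a constant $C_p\ge1$.

Average $\lceil2kC_p/v\rceil$ copies of it, and multiply $k$ independent such averages. The result is a NUE of $e^m$ with cost $O_p(s^2/v)$. Its relative variance is at most $(1+v/(2k))^k-1\le v$.

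For the lower bound, let $\pi$ be uniform on $\{-s/2,s/2\}$. This law is inner, with $e^m=1$ and $V^*(\pi)=s^2/4$. Theorem 3.1 gives $\mathbb E_\pi N\ge s^2/(4v)$. ∎
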